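# Polar coding above the polar mismatched capacity: a logarithmically decaying excess rate for underconfident decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polar code of length $N$ is used over a binary-input channel $W$ and decoded by successive cancellation with the likelihoods of another channel $V$. Both channels have a finite output alphabet and positive transition probabilities. Alsan introduced the polar mismatched capacity $C_{\rm P}(W,V)$ for this setting. We show that it is exceeded at every large blocklength if the decoder is *underconfident*. This moment condition holds, for example, for binary symmetric channels when $V$ is noisier than $W$ but not useless. For every fixed $a>0$, the rate $C_{\rm P}(W,V)+c/\sqrt{\log N}$ is then achievable with block error probability $N^{-a}$. Hence the polynomial speed of polarization known for matched decoding does not extend to mismatched decoding. We also prove two converses, for the error probability averaged over the frozen bits. For $a\ge50$ the excess rate is at most a negative power of $\log N$, and at error probability $2^{-N^\beta}$ it is at most a negative power of $N$.

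## I. Introduction

A designer who is unsure of the noise level often tunes the decoder to the worst level that may occur. On a better channel, such a decoder trusts its observations too little. For polar codes [2], decoding with a wrong channel model was analyzed by Alsan [1], who defined the polar mismatched capacity $C_{\rm P}(W,V)$. The polarization theorem [1, Thm. 3] states that the fraction of reliable synthetic channels tends to this number. The coding theorem [1, Thm. 5] states that smaller rates are achievable with error probability $o(2^{-N^\beta})$, for $\beta<1/2$.

For matched decoding, the corresponding limits are approached polynomially fast in $N$. We ask whether the mismatched results can be strengthened in the same way. The answer depends on the error probability required. At $2^{-N^\beta}$, the best rate is polynomially close to $C_{\rm P}(W,V)$. At any fixed polynomial error probability, an underconfident decoder does *better* than $C_{\rm P}(W,V)$, by at least a constant times $1/\sqrt{\log N}$.

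The extra rate comes from synthetic channels on which the decoder's likelihood ratio is extremely close to 1, yet almost always on the correct side of 1. Matched decoding has no such channels. Their relative noise level follows a simple random walk on a logarithmic scale. They remain reliable while the walk stays on one side of a barrier, and the probability of doing so for $\log N$ steps has order $1/\sqrt{\log N}$.

*Paper Outline.* The rest of this section fixes notation and reviews earlier work. Section II describes the decoder, and Section III the channel parameters. Section IV states Theorems 1–3, which are proved in Section V. Section VI contains final remarks, and the Appendix proves two lemmas.

### A. Preliminary Notations

Throughout, $W,V:\mathbb F_2\to\mathcal Y$ are binary-input discrete memoryless channels with $\mathcal Y$ finite and **all transition probabilities positive**. We put $N=2^n$ and

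$$q_W(y)=\frac{W(y|0)+W(y|1)}2,\qquad \Delta_V(y)=\frac{V(y|0)-V(y|1)}{V(y|0)+V(y|1)}.$$

We exclude the trivial case $\Delta_V\equiv0$. The base of $\log$ is 2, and $[x]_\pm=\max\{\pm x,0\}$. The symbols $\Pr,\mathrm E$ refer to channel inputs and noise, while $\mathbb P,\mathbb E$ refer to the random sequence of polar transforms. Positive constants $c,C$ may change from line to line. They may depend on $(W,V)$ and on parameters declared fixed.

### B. Speed of polarization with a given decision rule

For matched decoding, Arıkan and Telatar [3] obtained the error probability $2^{-N^\beta}$. Guruswami and Xia [4] and Hassani, Alishahi and Urbanke [5] showed that the gap to capacity of symmetric channels closes polynomially in $N$. Błasiok et al. [6] derived such strong polarization from local conditions on a martingale. Our Proposition 2 adapts the potential function method of these works.

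The closest work is [1], together with the study of Alsan and Telatar [7]. They give the limit $C_{\rm P}(W,V)$ and lower bounds on it, but no speed for the convergence of the rate. Asymptotic rate bounds are also known for quantized decoders [8] and for the min-sum decoder [9]. We are not aware of an earlier result showing logarithmically slow convergence, or convergence from above, for a fixed mismatched pair.

Two further ideas are borrowed. The variance recursion for a decoder that multiplies and averages its messages is due to Dumer [10], who used it for Reed–Muller codes. Random walk estimates like our Lemma 7 are classical for branching processes in a random environment [11].

## II. Preliminaries on Polar Coding

### A. The mismatched decoder

Let $U$ be a uniform input to $W$, and let $Y$ be the output. Define

$$X=(-1)^U\Delta_V(Y),\qquad L=2\operatorname{artanh}X.$$

Thus $L$ is the decoder's log-likelihood ratio in favor of the transmitted bit. Primes denote independent copies. For the synthetic pairs $(W^\pm,V^\pm)$, the likelihood recursions of [2] give, in distribution,

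$$X^-=X'X'',\quad X^+=\frac{X'+X''}{1+X'X''},\quad e^{-L^-}=\frac{e^{-L'}+e^{-L''}}{1+e^{-L'-L''}},\quad L^+=L'+L''.\tag{1}$$

In particular, $L^-$ has the sign of $L'L''$, and $0\le\min\{|L'|,|L''|\}-|L^-|\le\ln2$.

A superscript $s\in\{+,-\}^n$ refers to the pair $(W^s,V^s)$. A subscript $n$ refers to the pair obtained from $n$ independent uniform signs, of which $P_n$ are plus and $M_n$ are minus. We often use Hoeffding's bound that each sign occurs at least $k/4$ times in $k$ steps, except with probability $2e^{-k/8}$.

By positivity of the transition probabilities, the support of $X_n$ is a finite symmetric subset of $(-1,1)$. Each of its points has probability at least $2^{-C2^n}$.

With ties broken by a fair coin, the genie-aided error probability of a pair is

$$p=\Pr[X<0]+\tfrac12\Pr[X=0].$$

Let $R_N(\varepsilon)$ be the largest rate of an information set whose block error probability under mismatched successive cancellation decoding is at most $\varepsilon$. The error probability is averaged over uniform information and frozen bits. Achievability results therefore also hold for the best frozen vector. For two binary symmetric channels (BSCs), the frozen vector is immaterial.

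A block error occurs exactly when some genie-aided decision on an information bit is wrong. Hence

$$\mathbb P[p_n\le\varepsilon/N]\le R_N(\varepsilon)\le\mathbb P[p_n\le\varepsilon].\tag{2}$$

### B. A note on the squaring argument

We use the following standard form of the argument of [3].

**Lemma 1.** *Let $Q_j\ge0$ satisfy $Q_{j+1}\le Q_j^2$ after one of the two signs and $Q_{j+1}\le8Q_j$ after the other. Let $K_j$ count the squaring steps up to time $j$. If $Q_0\le2^{-b}$, then*

$$\log(1/Q_j)\ge2^{K_j}\Big(b-3\sum_{i<j}2^{-K_i}\Big).\tag{3}$$

*With probability at least $1-C2^{-cb}$, we have $\log(1/Q_j)\ge2^{K_j}b/2$ for all $j$.*

*Proof.* Inequality (3) follows by induction. Moreover, $\sum_i2^{-K_i}=\sum_{r\ge0}2^{-r}\Gamma_r$, where the waiting times $\Gamma_r$ are geometric with mean 2. By Jensen's inequality, $\mathbb E\,2^{\frac14\sum_r2^{-r}\Gamma_r}\le\mathbb E\,2^{\Gamma_0/2}<\infty$. Markov's inequality finishes the proof. ∎

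## III. Preliminaries on the Mismatched Channel Parameters

Put $f(x)=\ln(1+e^{-x})$ and

$$D=\mathrm E\sqrt{|X|},\qquad T=\mathrm E|X|\le D,\qquad H=\mathrm Ef(L).$$

In the notation of [1], these are $D(W,V)$, $T(W,V)$ and $(1-I(W,V))\ln2$. Our proofs use only the following facts from that paper [1, Props. 7, 8 and 11]. First,

$$D^-=D^2,\qquad D^+\le2D-D^2,\qquad H^-+H^+=2H.\tag{4}$$

Second, $D_n$ converges almost surely to a limit $D_\infty\in\{0,1\}$. The polar mismatched capacity is defined as $C_{\rm P}=C_{\rm P}(W,V)=\mathbb P[D_\infty=1]$.

We also need parameters at a variable scale $t\ge1$:

$$H(t)=\mathrm Ef(L/t),\qquad w(t)=\mathrm E\min\{1,e^{-L/t}\},\qquad J(t)=\mathrm E[e^{-L/t}-1]_+,$$

$$G=\inf_{t\ge1}H(t),\qquad Z=\inf_{t\ge1}\mathrm Ee^{-L/t}=\inf_{t\ge1}\big(w(t)+J(t)\big).$$

An optimized Bhattacharyya parameter like $Z$ appears in [9].

**Proposition 1.** *For every $t\ge1$:*

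1. *$p\le Z$, $\;1-D\le2Z$, $\;Z^+=Z^2$ and $Z^-\le2Z$.*
2. *$G\le H$, $\;G^\pm\le2G$ and $\max\{w(t)/2,H/t\}\le H(t)\le w(t)+H/t$.*
3. *$w^-(t)\le2w(t)$, $\;w^+(2t)\le2w(t)$ and $w^+(t)\le w(t)^2+2H/t$.*
4. *$J^-(t)+J^+(t)\le2J(t)+J(t)^2$.*

*Proof.* By (1), $e^{-L^-/t}\le e^{-L'/t}+e^{-L''/t}$. This gives the bounds on $Z^-$, $G^-$ and $w^-$. The rest of part 1 follows from Markov's inequality, independence, and $1-\sqrt{|X|}\le2e^{-|L|}\le2e^{-L/t}$.

The rest of part 2 follows from $f(x+y)\le f(x)+f(y)$, from $f(x)/t\le f(x/t)$, and from

$$\max\big\{[x]_-,\tfrac12\min\{1,e^{-x}\}\big\}\le f(x)\le[x]_-+\min\{1,e^{-x}\}.$$

In part 3, the second bound uses $L^+/2\ge\min\{L',L''\}$. For the third, the function $\min\{1,e^{-x/t}\}$ is $1/t$-Lipschitz. Replacing $L',L''$ by their positive parts therefore changes $w^+(t)$ by at most $2\mathrm E[L]_-/t\le2H/t$, and turns it into $w(t)^2$.

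For part 4, let $\phi(x)=[e^{-x/t}-1]_+$. It suffices to check that

$$\phi(L^-)+\phi(L^+)\le\phi(L')+\phi(L'')+\phi(L')\phi(L'').$$

This is an equality if the two inputs have the same sign. If $L'<0\le L''$, then $[L^-]_-+[L^+]_-\le[L']_-$, and we use the superadditivity of $e^{x/t}-1$ on $[0,\infty)$. ∎

## IV. Overview of the Main Results

### A. Coding above the polar mismatched capacity

Call $(W,V)$ **underconfident** if the pair itself, or one of its synthetic pairs, satisfies $\mathrm EX^2<|\mathrm EX|$. For the pair itself, this reads

$$\sum_yq_W(y)\Delta_V(y)^2<\Big|\sum_yq_W(y)\Delta_W(y)\Delta_V(y)\Big|.\tag{5}$$

The two sides are equal when $V=W$.

**Example 1.** Let $W$ and $V$ be BSCs with crossover probabilities $0<\alpha<\alpha'<1/2$. Then (5) says $(1-2\alpha')^2<(1-2\alpha)(1-2\alpha')$. It holds however small the mismatch is.

**Theorem 1.** *Let $(W,V)$ be underconfident, and fix $a>0$. There is $c>0$ such that, for all large $N$,*

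$$R_N(N^{-a})\ge C_{\rm P}(W,V)+\frac c{\sqrt{\log N}}.$$

By (2), the same lower bound holds for the fraction of synthetic channels with $p\le\gamma$, for every fixed $\gamma>0$. So for these pairs the convergence in [1, Thm. 3] cannot be faster than $1/\sqrt{\log N}$.

*Proof Outline.* We first find a synthetic pair for which $L$ is concentrated around a small positive value. From there, a plus step halves the relative variance of $L$, and a minus step roughly doubles it. Concentration therefore survives on a set of paths of probability at least $c/\sqrt n$. On these paths, a high moment of the negative part of $L$ controls the error probability. ∎

### B. Limits on the excess rate

The next two theorems do not require underconfidence.

**Theorem 2.** *There are $c,C>0$, depending only on $(W,V)$, such that*

$$R_N(N^{-a})\le C_{\rm P}(W,V)+Ca^{-c}\qquad\text{for all }1\le a\le\sqrt N.$$

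*For each fixed $\beta\in(0,1/2)$, there is $c'>0$ such that $R_N(2^{-N^\beta})=C_{\rm P}(W,V)+O(N^{-c'})$.*

Thus, at the rates of Theorem 1, the error probability is at least $2^{-(\log N)^C}$ for large $N$.

**Theorem 3.** *There are $c,C>0$ such that, for all $N\ge2$,*

$$R_N(N^{-50})\le C_{\rm P}(W,V)+C(\log N)^{-c}.$$

*Proof Outline for Theorems 2 and 3.* When typical messages are small, a single unusually large message can reverse the final decision. For Theorem 2, we build such a message from the extreme point of the support. For Theorem 3, we show that the absence of large messages would contradict the recursions for truncated moments. ∎

Together, Theorems 1 and 3 give the following for every underconfident pair, every fixed $a\ge50$ and all large $N$:

$$c_1(\log N)^{-1/2}\le R_N(N^{-a})-C_{\rm P}(W,V)\le C(\log N)^{-c_2}.$$

The best rate therefore converges to $C_{\rm P}$ from above, and it attains its maximum at a finite blocklength.

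**Example 2.** A converse needs some assumption on $W$. Let $W$ be noiseless, and let $V$ be a BSC with crossover probability in $(0,1/2)$. Then $X_n>0$ always, so rate 1 is achieved without errors, although $C_{\rm P}\le D<1$. This pair must also be excluded from [1, Thm. 3].

## V. Proofs of the Theorems

### A. The channels counted by $C_{\rm P}$

To detect an excess of order $1/\sqrt n$, we must count the ordinary good channels with a smaller error.

**Proposition 2.** *There are $c_0,c>0$ such that*

$$\mathbb P[Z_k\le2^{-c_0k}]=C_{\rm P}+O(2^{-ck}),\qquad\mathbb P[D_k\le2^{-c_0k}]=1-C_{\rm P}+O(2^{-ck}).$$

*Proof. Step 1: a contracting potential.* Let $\delta=2^{-34}$. By Lemma 6 in the Appendix, there are $j\ge12$ and $\epsilon\in(0,1)$ such that every synthetic pair satisfies at least one of the following:

- (a) $D\le1-\epsilon$.
- (b) $|H^s/H-1|\ge\epsilon$ for some $s$ of length at most $j$.
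- (c) $G<\delta$, and $H^s\le2H$ for all $s$ of length at most 12.

Let $\Phi=(DH)^{1/3}G^\gamma$, where $\gamma\in(0,1/3)$ is small. In the three cases, run a block of $1$, $|s|$ or $12$ random steps, respectively. We claim that, in expectation, the block multiplies $\Phi$ by at most a constant $\varrho<1$.

Let $F_D,F_H$ be the factors by which $D,H$ change. By (4), both have mean at most 1. In cases (a) and (b), one of them differs from 1 by at least $\epsilon$ with probability at least $2^{-j}$. By the Cauchy–Schwarz inequality and strict concavity,

$$\mathbb E(F_DF_H)^{1/3}\le\big(\mathbb EF_D^{2/3}\,\mathbb EF_H^{2/3}\big)^{1/2}\le1-c.$$

Since $G^\gamma$ grows by a factor of at most $2^{j\gamma}$, the claim holds for small $\gamma$.

In case (c), take any $t$ with $g=H(t)<\delta$. Let $s$ have length 12, contain $P\ge1$ plus signs, and end in exactly $r$ minus signs. Apply Proposition 1(3), doubling the scale at every plus step except the last, and put $t'=2^{P-1}t$. Just before the last plus step, $w(t')\le2^{12}g$. Since $H/t\le g$,

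$$H^s(t')\le2^r\big(2^{24}g^2+4H/t'\big)+2H/t'\le2^{4+r-P}g.$$

Hence $G^s\le2^{4+r-P}G$, which also holds when $P=0$. The exponent is bounded and has mean at most $4+1-6<0$. So $\mathbb E\,2^{3\gamma(4+r-P)}<1$ for small $\gamma$, and Hölder's inequality with exponents $(3,3,3)$ proves the claim.

After $i$ successive blocks, the expectation of $\Phi$ is at most $\varrho^i\Phi_0$. Blocks have length at most $j$, and $\Phi$ at most doubles in one step. Therefore

$$\mathbb E\Phi_k\le2^j\sum_{i\ge k/j-1}\varrho^i\Phi_0\le C2^{-ck}.$$

As $G\le H$, Markov's inequality gives

$$\mathbb P\big[\min\{D_k,G_k\}>2^{-ck}\big]\le C2^{-ck}.\tag{6}$$

*Step 2: from $G$ to $Z$.* Fix a small $\eta>0$, and let $t_0=2^{\eta k}$. Since $L_0$ is bounded, $J_0(t_0)\le C/t_0$. Stop the process $J_i(t_0)$ when it first exceeds $t_0^{-1/2}$. By Proposition 1(4), the stopped process has mean at most $(1+t_0^{-1/2})^kC/t_0=O(1/t_0)$ at time $k$. Thus $J_k(t_0)\le t_0^{-1/2}$, except with probability $O(t_0^{-1/2})$.

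Apply (6) at time $k'=k-\lceil4\eta k\rceil$. If $D_{k'}$ is exponentially small, then so is $D_k\le2^{k-k'}D_{k'}$, provided $\eta$ is small enough.

If $G_{k'}$ is exponentially small, then so is $w_{k'}(t)$ for some $t\ge1$. Except with exponentially small probability, at least $\eta k$ of the remaining steps are plus steps. Doubling the scale at each of them gives $t'\ge t_0$ with $w_k(t')\le2^{k-k'}w_{k'}(t)$. Since $J(t)$ is nonincreasing in $t$, we get $Z_k\le w_k(t')+J_k(t_0)$, which is exponentially small.

So, for some $c_0>0$, the two probabilities in the proposition sum to at least $1-O(2^{-ck})$. By Lemma 1 and $1-D\le2Z$, the first event implies $D_\infty=1$, up to probability $O(2^{-ck})$. Likewise, the second implies $D_\infty=0$. Both estimates follow. ∎

**Corollary 1.** *For fixed $\beta\in(0,1/2)$, we have $\mathbb P[Z_n\le2^{-N^\beta}/N]\ge C_{\rm P}-CN^{-c}$.*

*Proof.* Choose $\beta'$ and $\eta>0$ with $\beta<\beta'<(1-\eta)/2$, and let $k=\lfloor\eta n\rfloor$. Then $P_n-P_k\ge\beta'n$, except with probability $CN^{-c}$. Apply Proposition 2 at time $k$, and then Lemma 1 to $Z$. ∎

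### B. Proof of Theorem 1

Fix an even integer $q\ge4(a+5)$. For a pair with $m=\mathrm EL>0$, define

$$\xi=L/m-1,\qquad\rho=\mathrm E(\xi^2+\xi^q),\qquad\nu=\mathrm E([L]_-/m)^q\le\rho.$$

**Lemma 2.** *If $(W,V)$ is underconfident, then for every $\eta\in(0,1)$ some synthetic pair has $0<m\le\eta$ and $\rho\le\eta$.*

*Proof.* Start from a pair with $b_2=\mathrm EX^2<b_1=|\mathrm EX|<1$. Let $r$ be a large power of two, and apply $\log r$ minus steps. The result $\tilde X$ is a product of $r$ copies of $X$, so $|\tilde X|$ is bounded away from 1 uniformly in $r$. Hence $\tilde L=2\tilde X+O(\tilde X^2)$, and

$$\mathrm E\tilde L=2b_1^r+O(b_2^r),\qquad\mathrm E|\tilde L-\mathrm E\tilde L|^i=O(b_2^r)\quad(2\le i\le q).$$

Choose a power of two $\ell$ with $\eta/8<\ell b_1^r\le\eta/4$, and apply $\log\ell$ plus steps. This adds $\ell$ independent copies of $\tilde L$. As $r\to\infty$, we have $\ell b_2^r\to0$. The mean of the sum therefore eventually lies in $[\eta/5,\eta]$. Expanding its central moments of orders 2 and $q$ shows that they are $O(\ell b_2^r)\to0$. ∎

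**Lemma 3.** *There is $A=A(q)\geq1$ such that, whenever $0<m\le1/A$ and $\rho\le1/A$,*

$$\begin{aligned}m^+&=2m,&\rho^+&\le\rho/2+A\rho^2,&\nu^+&\le2^{2-q}\nu,\\0<m^-&\le m^2,&\rho^-&\le2\rho+A\rho^2+Am,&\nu^-&\le4\nu.\end{aligned}$$

*Proof.* We have $\mathrm E\xi=0$ and $|\mathrm E\xi^i|\le\rho$ for $2\le i\le q$. Thus every monomial $\xi'^{\,i}\xi''^{\,j}$ with $1\le i,j\le q$ has mean at most $\rho^2$ in absolute value. Expanding the powers of $\xi^+=(\xi'+\xi'')/2$ gives the bound on $\rho^+$.

Separating the cases of one and two negative inputs gives $\nu^+\le2^{1-q}\nu+2\nu\Pr[L<0]$. Here $\Pr[L<0]\le\rho\le2^{-q}$ if $A$ is large.

For the minus step, use $xy\le\operatorname{artanh}(xy)\le\operatorname{artanh}x\,\operatorname{artanh}y$ on $[0,1)$, and $\tanh z\ge z(1-z)$ for $z\ge0$. These give

$$L^-=\theta L'L''/2,\qquad0\le\theta\le1,\qquad1-\theta\le|L'|+|L''|.$$

Put $\Pi=(1+\xi')(1+\xi'')$. The same expansion as before gives

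$$\mathrm E\big[(\Pi-1)^2+(\Pi-1)^q\big]\le2\rho+O(\rho^2).$$

Since $\|1-\theta\|_q=O(m)$, we have $\kappa:=\mathrm E\,\theta\Pi=1+O(m)$. Now $m^-=\kappa m^2/2$ and

$$\kappa|\xi^-|=|\theta\Pi-\kappa|\le|\Pi-1|+(1-\theta)+|1-\kappa|.$$

So $\|\xi^-\|_i\le\|\Pi-1\|_i+O(m)$ for $i=2,q$, which bounds $\rho^-$.

Finally, $L^-<0$ requires exactly one negative input. Hence $\nu^-\le2\kappa^{-q}\nu\,\mathrm E|1+\xi|^q\le4\nu$ for large $A$. ∎

*Proof of Theorem 1.* Start from the pair of Lemma 2, with $\eta$ to be chosen. Let $n_0$ be its depth. Count time from this pair, so that the blocklength is $N=2^{n_0+n}$, and put $S_k=P_k-M_k$.

By Lemma 7 in the Appendix, there is an absolute constant $K$ such that the following hold together with probability at least $c/\sqrt n$:

- (i) $S_k\ge0$ for all $k\le n$.
- (ii) $\sum_{k=0}^n\big(2^{-S_k}+(5/4)^k2^{-M_k}\big)\le K$.
- (iii) Between times $n/2$ and $n$ there is a run of $\lfloor\log n\rfloor-K$ plus steps.

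Fix such a path. Choose $\rho_*\le1/A$ with $(4\rho_*)^{2^{-K-1}}\le2^{-a-4}$. Then choose $\tau>0$ with $e^{2AK}(1+2A)\tau\le\rho_*$. We claim that, for a small enough $\eta\le\tau$ independent of $n$,

$$m_k\le\tau4^{-k},\qquad y_k:=2^{S_k}\rho_k\le\rho_*\qquad(k\le n).\tag{7}$$

We use induction. By (i), Lemma 3 applies as long as (7) holds. Then (3) and (ii) give

$$\log(1/m_k)\ge(5/4)^k\big(\log(1/\eta)-3K\big)/K,$$

which implies the first bound for small $\eta$. Lemma 3 also gives

$$y_{k+1}\le y_k\big(1+2A2^{-S_k}\big)+A\tau2^{-k}.$$

By (ii), iterating this yields $y_{k+1}\le e^{2AK}(\eta+2A\tau)\le\rho_*$. This proves (7).

Since $P_k\ge k/2$, Lemma 3 gives $\nu_k\le4^k2^{-qP_k}\le2^{(2-q/2)k}$. Let the run in (iii) start at time $k\ge n/2$. It adds $\ell$ independent copies of $L_k$, where $n2^{-K-1}\le\ell\le n$. The sum is positive if some copy exceeds $m_k/2$ and none is below $-m_k/(2\ell)$. At the end of the run, therefore,

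$$\Pr[L\le0]\le(4\rho_*)^\ell+\ell(2\ell)^q\nu_k\le\big(1+n(2n)^q\big)2^{-(a+4)n}.$$

Each later step at most doubles $\Pr[L\le0]$. For large $n$, it follows that $p_n\le2^{-(a+2)n}\le N^{-a-1}$.

These indices form a fraction at least $2^{-n_0}c/\sqrt n$ of all indices. On them $D_n\le\sqrt{m_n}\to0$, so $Z_n\ge(1-D_n)/2>1/4$ for large $n$. They are therefore distinct from the indices of Corollary 1, taken with $\beta=1/4$. Combining the two sets and using (2) proves the theorem. ∎

### C. Proof of Theorem 2

For $j\le l$, the variable $X_l$ is computed by a binary tree from $2^{l-j}$ independent copies of $X_j$, its *inputs*. The next lemma shows that one large input can dictate the sign of the output.

**Lemma 4.** *Fix the signs. Let $d=l-j$, $u>0$ and $\pi=\min_\pm\Pr[\pm X_j\ge4^du]$. Let $\mathcal F$ be the event that at least $2^{M_l-M_j}$ inputs exceed $u$ in modulus. Then, for every $x>0$,*

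$$\min_\pm\Pr[\pm X_l\ge x]\ge2^{-d}\pi\big(\Pr[|X_l|\ge x]-\Pr\mathcal F\big).$$

*Moreover, $\min\{p_l,1-p_l\}\ge2^{-d}\pi(1-\Pr\mathcal F)$.*

*Proof.* Descend from the root of the tree. Go to both children at a minus node. At a plus node, go to the child of larger modulus, taking the first in a tie. Call the $2^{M_l-M_j}$ inputs reached *active*. If the output is nonzero, all nodes visited are nonzero.

Replace one active input by a value whose modulus is at least $4^d$ times as large, and follow the change up the tree. A minus node preserves the ratio of the new modulus to the old. It multiplies the sign by that of the unchanged sibling.

At a plus node, let $z$ be the old value of the visited child, and let its ratio be $R\ge4$. The old output has modulus at most $2|z|$. By (1), the new output has the sign of the changed child and modulus at least $(R-1)|z|$. The new ratio is thus at least $R/4$.

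Consequently the modulus at the root does not decrease, and the sign of the replacement controls the sign at the root.

On $\{|X_l|\ge x\}\setminus\mathcal F$, some active input has modulus at most $u$. One fixed position has this property on at least a fraction $2^{-d}$ of that event. Resample this position independently, which preserves the law of $X_l$. With conditional probability at least $\pi$, the new input has the required size and sign. This proves the first claim. For the second, let $x\downarrow0$ and use $\pi\le1/2$. ∎

**Proposition 3.** *For $k\ge1$ and $l\ge2k$, put $\mu_l=2^{M_l-M_{2k}}$. There is an event $\mathcal B_k$, of probability at least $1-C_{\rm P}-C2^{-ck}$, on which the following hold for every $l\ge2k$ with $\mu_l\ge4l$ and every $x>0$:*

$$T_l\le2^{-\mu_l},\qquad\min\{p_l,1-p_l\}\ge2^{-C4^kl},\tag{8}$$

$$\min_\pm\Pr[\pm X_l\ge x]\ge2^{-C4^kl}\big(\Pr[|X_l|\ge x]-2^{-\mu_l/8}\big).\tag{9}$$

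*Proof.* We may assume that $k$ is large. We start from the event $\{D_k\le2^{-c_0k}\}$ of Proposition 2 and discard events of probability $O(2^{-ck})$. By Lemma 1, we may assume $T_j\le2^{-c_0k/2}$ for all $j\ge k$.

*Step 1: the largest value is far above the mean.* Let $x^*$ be the largest point in the support of $X$, and put $\sigma=\operatorname{artanh}x^*/\operatorname{artanh}T$.

A plus step doubles the numerator. It at most doubles the denominator, by Jensen's inequality, because $(x+y)/(1+xy)$ is concave in each variable on $[0,1]^2$.

A minus step applies the map $\lambda\mapsto\frac12\ln\cosh2\lambda$ to both numerator and denominator. Write this map as $\lambda\psi(\lambda)$. By convexity $\psi$ is increasing, and $\psi(\lambda)\sim\lambda$ at zero. The step multiplies $\sigma$ by $\psi(\sigma\lambda)/\psi(\lambda)$, where $\lambda=\operatorname{artanh}T$. Thus $\sigma$ never decreases.

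There is $\delta>0$, depending only on $(W,V)$, such that $\sigma\ge1+\delta$ after the first plus step. If $|X_0|$ is not constant, this holds from the start. Otherwise, initial minus steps keep $|X|$ constant and do not increase $|\mathrm E\operatorname{sgn}X|$. The first plus step then creates an atom at zero of mass at least $\frac12(1-(\mathrm E\operatorname{sgn}X_0)^2)>0$, and $\sigma\ge x^*/T$ gives the claim.

We may assume that a plus step occurs before time $k$, and that at least $k/4$ minus steps occur between times $k$ and $2k$. Since $T$ is small, each of the latter multiplies $\sigma$ by at least $1+\delta/2$. Using $x^*\ge\frac12\min\{1,\sigma T\}$, we get $T_{2k}/x^*_{2k}\le2^{-ck}$.

*Step 2: propagating large values.* Set $z_{2k}=x^*_{2k}$. Square $z_j$ at each minus step and halve it at each plus step. The ratio $T_j/z_j$ is then squared or multiplied by at most 4. By Lemma 1, we may assume $T_j/z_j\le4^{-\mu_j}$ for all $j\ge2k$. This gives the first bound in (8).

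Let $\pi_j=\min_\pm\Pr[\pm X_j\ge z_j]$, so that $\pi_{2k}\ge2^{-C4^k}$. A minus step gives $\pi_{j+1}\ge\pi_j^2$. At a plus step, pair a large value, in either position, with a value of modulus at most $z_j/2$. The latter has probability at least $1/2$ by Markov's inequality, so $\pi_{j+1}\ge\pi_j$. Hence $\pi_j\ge2^{-C4^k\mu_j}$.

*Step 3: reversing the sign.* Given $l$, let $j\le l$ be the first time with $\mu_j\ge4l$. Then $\mu_j<8l$. Apply Lemma 4 with $u=4^lT_j$, noting that $4^{l-j}u\le z_j$. Each of the at most $2^l$ independent inputs exceeds $u$ in modulus with probability at most $4^{-l}$. So

$$\Pr\mathcal F\le2^{-l\mu_l/\mu_j}\le2^{-\mu_l/8}\le1/2.$$

This proves (9) and the second bound in (8). ∎

*Proof of Theorem 2.* Let $C_1\ge1$ be the constant in (8). The first claim is trivial for bounded $a$. Otherwise, take the largest $k$ with $C_14^k<a$. Then $2k\le n/2$, so $\mu_n\ge4n$ except with probability $CN^{-c}$.

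By (8), $p_n>N^{-a}$ with probability at least $1-C_{\rm P}-Ca^{-c}$. Now (2) proves the first claim. For the second, take $a=N^\beta/n$ to get the upper bound, and use Corollary 1 for the lower bound. ∎

### D. Proof of Theorem 3

Let $n$ be large and $h=\lfloor\sqrt n\rfloor$. The maps $F^-(r)=r^2$ and $F^+(r)=2r/(1+r)$ are increasing and 2-Lipschitz on $[0,1]$.

**Lemma 5.** *Iterate $F^\pm$ with random signs, starting from $r_0\in(0,1-2^{-n^{0.21}}]$. With probability $1-O(n^{-c})$, we have $r_j\le2^{-n^2}$ for all $j\ge h$.*

*Proof.* The quantity $v=1/r-1$ satisfies $v^+=v/2$ and $v^-\ge2v$. So $\log v$ dominates a simple random walk started at $-n^{0.21}$. By (11) in the Appendix, it reaches $\log n$ within $h/2$ steps, except with probability $O(n^{0.21}/\sqrt h)$. At that time $r\le1/n$. Apply Lemma 1 from then on. The next $\lfloor h/2\rfloor$ steps include at least $2\log n$ minus steps, except with probability $O(n^{-c})$. ∎

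*Proof of Theorem 3.* Put $k=\lfloor\frac1{10}\log n\rfloor$ and $l_0=\lceil13\log n\rceil$, and consider the times $l_0\le l\le l_0+3h$. Work on $\mathcal B_k$. After discarding probability $O(n^{-c})$, we may assume that:

- $\mu_{l_0}\ge n^3$.
- The conclusion of Lemma 5 holds for the iteration started from $1-2^{-n^{0.21}}$ at time $l_0$.
- The first plus step after time $l_0+h$ ends at a time $l_1\le l_0+2h$.
- The conclusion of Lemma 5 holds for the iteration started from $2/3$ at time $l_1$.

These paths have total probability at least $1-C_{\rm P}-O(n^{-c})$. By (2), it suffices to show that $p_n>2^{-50n}$ on each of them. Suppose instead that $p_n\le2^{-50n}$.

*Step 1: truncation.* Let $u_l$ be the least $u\ge0$ with $\Pr[|X_l|>u]\le2^{-n-1}$. Then $\Pr[|X_l|\ge u_l]\ge2^{-n-1}$. Also $u_l>0$, since otherwise $X_n=0$ with probability at least $1/2$.

Apply Lemma 4 between times $l$ and $n$, with $u=u_l$. The union bound gives $\Pr\mathcal F\le1/2$, so

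$$\min_\pm\Pr[\pm X_l\ge4^nu_l]\le2^{n+1}p_n.$$

In (9) we have $C4^kl=O(n^{0.7})\le n$. It follows that

$$\Pr[|X_l|\ge4^nu_l]\le2^{-47n}.\tag{10}$$

Put $\hat X_l=X_l\mathbf 1\{|X_l|<4^nu_l\}$. Then $\Pr[|\hat X_l|\ge u_l]\ge2^{-n-2}$. Also $u_l\le2^{n+1}T_l$, and $T_l\le2^{-n^3}$ by (8). Hence

$$\|\hat X_l\|_\infty\le2^{3n}\|\hat X_l\|_2,\qquad\|\hat X_l\|_\infty\le2^{-n^2}.$$

For a random variable $\Theta$, define

$$r(\Theta)=\frac{(\mathrm E\Theta)^2}{\mathrm E\Theta^2},\qquad g(\Theta)=\frac{(\mathrm E\Theta^2)^2}{\mathrm E\Theta^4}.$$

Write $r_l,g_l$ for their values at $\hat X_l$. We have shown that $g_l\ge2^{-6n}$, and we will contradict this.

*Step 2: moment recursions.* Let $\Theta$ be the product or the sum of two independent copies of $\hat X_l$, according to whether the next sign is minus or plus. In both cases $\|\Theta\|_\infty\le2^{6n}\|\Theta\|_2$. By (1) and (10), the natural coupling satisfies $\hat X_{l+1}=\Theta(1+O(2^{-n^2}))$ outside an event of probability at most $3\cdot2^{-47n}$.

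Divide both variables by the larger of their $L^2$ norms. They are then bounded by $2^{6n}$, so their first four moments differ by $O(2^{24n}2^{-47n})$. Both second moments are close to 1, and therefore

$$r_{l+1}=r(\Theta)+O(2^{-23n}),\qquad g_{l+1}=g(\Theta)+O(2^{-23n}).$$

Direct computation gives $r(\Theta)=F^\pm(r_l)$. For the product, $g(\Theta)=g_l^2$. For the sum, normalize $\mathrm E\hat X_l^2=1$. Then $|\mathrm E\hat X_l^3|\le1/g_l$, so

$$\mathrm E\Theta^2=2(1+r_l),\qquad\mathrm E\Theta^4\ge(2-8\sqrt{r_l})/g_l+6.$$

For small $r_l$ this yields

$$g(\Theta)\le\frac{2g_l}{1+3g_l}+O(\sqrt{r_l})\le\min\{\tfrac12,F^+(g_l)\}+O(\sqrt{r_l}).$$

*Step 3: the contradiction.* By the Cauchy–Schwarz inequality and (8),

$$r_{l_0}\le\max_\pm\Pr[\pm X_{l_0}>0]\le1-2^{-C4^kl_0}\le1-2^{-n^{0.21}}.$$

Compare $r_l$ with the first exact iteration listed above. Errors at most double at each step, so for $l\ge l_0+h$,

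$$r_l\le2^{-n^2}+O(2^{3h-23n})\le2^{-20n}.$$

From then on, $g_{l+1}\le F^\pm(g_l)+O(2^{-10n})$, and $g_{l_1}\le2/3$. Comparison with the second exact iteration gives

$$g_{l_0+3h}\le2^{-n^2}+O(2^{2h-10n})<2^{-6n}.$$

This contradicts Step 1. ∎

## VI. Final remarks

### A. The fraction of unpolarized channels

Let the pair be underconfident, and fix $\gamma\in(0,1/10)$. Since $p^\pm\le2\Pr[L\le0]\le4p$,

$$\mathbb P[p_k\le\gamma]-\mathbb P[p_{k+1}\le\gamma]\le\mathbb P[\gamma<p_{k+1}\le4\gamma].$$

Suppose that $\mathbb P[p_k\le\gamma]\to C_{\rm P}$, as stated in [1, Thm. 3]. Summing over $k\ge n$ and using Theorem 1 shows that the fraction of channels with $\gamma<p\le4\gamma$ is at least $c(\log N)^{-3/2}$ for infinitely many $N$.

### B. Polarization and the classical mismatched capacity

The architecture of [7] applies classical mismatched decoding to the synthetic channels. For each $s\ge0$, the rate $1-\mathrm Ef(sL)/\ln2$ is achievable on such a channel [12]. On the indices of Corollary 1, this rate is within $O(1/N)$ of 1 for a suitable $s$. On the extra indices of Theorem 1, taking $s=10/m$ gives $\mathrm Ef(sL)\le10\nu^{1/q}+4\rho+e^{-5}<1/4$ for large $N$.

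For an underconfident pair and large $N$, the classical mismatched capacities therefore satisfy

$$\frac1N\sum_{i=1}^NC\big(W_N^{(i)},V_N^{(i)}\big)\ge C_{\rm P}(W,V)+\frac c{\sqrt{\log N}}.$$

The same calculation shows that the lower bounds on $C_{\rm P}$ in [1, Thm. 6], which use $s=1$, become false if $s$ is optimized for each index.

### C. What remains open

The exponents of $\log N$ in Theorems 1 and 3 are not shown to match. We expect $1/2$ to be the correct one. The constant 50 is not optimized, and we have not bounded the excess from above at constant error probability. We also do not know whether slow convergence occurs for a pair of BSCs in which $V$ is less noisy than $W$.

## Appendix

**Lemma 6.** *For every $\delta>0$, there are $j$ and $\epsilon>0$ with the following property. Every synthetic pair with $G\ge\delta$ and $D\ge1-\epsilon$ has a sign sequence $s$ of length at most $j$ with $|H^s/H-1|\ge\epsilon$.*

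*Proof.* Otherwise there is a sequence of pairs with $G\ge\delta$, $D\to1$ and $H^s/H\to1$ for every $s$. Along it, $|L|\to\infty$ in probability.

Suppose $H$ were bounded along a subsequence. Then $\mathrm E[L]_-\le H$ would force $L\to+\infty$ in probability, so $w(t)\to0$ for each $t$. For large $t$ this contradicts $\delta\le G\le w(t)+H/t$. Hence $H\to\infty$.

Put $\chi^s=L^s/H$. Since $0\le f(x)-[x]_-\le\ln2$, we have $\mathrm E[\chi^s]_-\to1$ for every $s$. Pass to a subsequence on which $\chi$ converges in law to a variable $\zeta$ in $(-\infty,+\infty]$. This limit is not almost surely infinite, because $\delta\le w(KH)+1/K$ for every $K\ge1$.

By (1), each $\chi^s$ converges in law to $\zeta^s$, defined by

$$\zeta^+=\zeta'+\zeta'',\qquad\zeta^-=\operatorname{sgn}\zeta'\operatorname{sgn}\zeta''\min\{|\zeta'|,|\zeta''|\}.$$

We claim that if $\zeta^s$ is not almost surely infinite, then its support excludes 0 and it takes both signs. Let $\omega$ be the variable $\chi^{s-\cdots-}$ obtained by $\log r$ further minus steps, where $r\ge2$ is a power of two. Its modulus is at most that of each of its $r$ inputs, and it is negative only if some input is. For every $K>0$, therefore,

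$$\mathrm E[\omega]_-\le K\Pr[\omega<0]+r\,\mathrm E[\chi^s]_-\,\Pr[|\chi^s|\ge K]^{r-1}.$$

The left side tends to 1. If $\Pr[|\zeta^s|\ge K]<1$, the limit superior of the last term is arbitrarily small for large $r$.

If 0 is in the support of $\zeta^s$, the choice $K=1/2$ gives a contradiction. If 0 is not in the support and $\zeta^s$ has only one sign, then $\Pr[\omega<0]\to0$ because $r$ is even. A large $K$ then gives a contradiction. This proves the claim.

In particular, $\zeta$ takes both signs. Let $x$ be a point of least modulus in its support. Then $x$ and $-x$ both lie in the support of $\zeta^-$. So 0 lies in the support of $\zeta^{-+}$, contrary to the claim. ∎

For the simple random walk $S_k$ and integers $x\ge0$, the reflection principle gives the standard bounds [13, Ch. III]

$$\mathbb P\Big[\min_{i\le k}S_i\ge-x\Big]\le\frac{C(x+1)}{\sqrt{k+1}},\qquad\mathbb P\Big[S_k=x,\ \min_{i\le k}S_i\ge0\Big]\le\frac{C(x+1)}{(k+1)^{3/2}},\tag{11}$$

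as well as $\mathbb P[\min_{i\le n}S_i\ge0]\ge c/\sqrt n$.

**Lemma 7.** *There is an absolute integer constant $K$ such that, for large $n$, conditions (i)–(iii) in the proof of Theorem 1 hold together with probability at least $c/\sqrt n$.*

*Proof.* Let $\mathcal E$ be the event (i). Condition on the first $k$ steps, and use (11), $S_k\le k$ and $\mathbb E2^{-M_k}=(3/4)^k$. This gives

$$\mathbb E\Big[\big(2^{-S_k}+(5/4)^k2^{-M_k}\big)\mathbf 1_{\mathcal E}\Big]\le C\,\frac{(k+1)^{-3/2}+(k+1)(15/16)^k}{\sqrt{n-k+1}}.$$

The sum over $k\le n$ is $O(n^{-1/2})$. So $\mathcal E$ holds and (ii) fails with probability at most $C/(K\sqrt n)$.

The mean waiting time for a run of $r$ plus signs is $2^{r+1}-2$. By Markov's inequality, (iii) fails with probability at most $C2^{-K}$. This failure is independent of the first $\lfloor n/2\rfloor$ steps. By (11), $\mathcal E$ holds and (iii) fails with probability at most $C2^{-K}/\sqrt n$. Taking $K$ large completes the proof. ∎
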